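# Optimal rates for statistical functionals of long-memory sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast the marginal distribution function of a centered linear long-memory sequence can be estimated. The coefficients are assumed to satisfy $a_s=cs^{-\beta}(1+O(s^{-\rho}))$ with $\beta\in(\frac12,1)$ and a known $\rho>0$, and the innovations to have sufficiently many moments and a polynomially decaying characteristic function. In polynomially weighted sup-norms the minimax error is of order $n^{-(2\beta-1+\rho)/(2\rho+1)}$ for $\beta<\frac34$, $(\log n/n)^{1/2}$ for $\beta=\frac34$, and $n^{-1/2}$ for $\beta>\frac34$. For $\beta<\frac34$ this improves on the empirical distribution function, centered or not, by a power of $n$. One estimator attains the rate for all $\beta$ in a compact interval. At invertible models with a regular innovation density, the same rate is locally optimal for every quasi-Hadamard differentiable functional that satisfies a nondegeneracy condition. Examples are the Average Value at Risk, the variance and Gini's mean difference.

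*Keywords:* Linear long-memory sequence; Minimax lower bound; Weighted empirical process; Quasi-Hadamard differentiability; Richardson extrapolation; L-functional; V-functional

## 1. Introduction

Strong dependence slows down most familiar estimators. Let $X_1,\dots,X_n$ be observations of a linear sequence with centered innovations and coefficients $a_s=s^{-\beta}\ell(s)$, where $\beta\in(\frac12,1)$ and $\ell$ is slowly varying. Under moment and smoothness conditions, the empirical distribution function (DF) $\hat F_n$ differs from the marginal DF $F$ by a term of exact order $n^{1/2-\beta}\ell(n)$; see [8,10,19]. Beutner, Wu and Zähle [3] proved this in weighted sup-norms. They deduced noncentral limit theorems for the plug-in estimator $T(\hat F_n)$ of quasi-Hadamard differentiable functionals $T$, among them tail-dependent L-functionals and V-functionals with unbounded kernels.

These results concern one particular estimator, and it is natural to ask how much better another could be. One improvement is known. Subtracting the sample mean from the data removes the first term of the expansion of Ho and Hsing [10]. This leaves an error of order $n^{1-2\beta}\ell(n)^2$ for $\beta<\frac34$ and of order $n^{-1/2}$ for $\beta>\frac34$; cf. [13]. The former order is also that of the sample variance [5,6]. We know of no better rate outside parametric models, and of no minimax lower bound for this problem.

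In this article we find the optimal rate when $\ell(s)=c+O(s^{-\rho})$. Under moment and smoothness conditions on the innovations, the minimax error for $F$ is of order

$$
n^{-\frac{2\beta-1+\rho}{2\rho+1}}\quad(\beta<\tfrac34),\qquad \Big(\frac{\log n}{n}\Big)^{1/2}\quad(\beta=\tfrac34),\qquad n^{-1/2}\quad(\beta>\tfrac34).\tag{1}
$$

The main case is $\beta<\frac34$. For instance, fractional ARIMA coefficients satisfy the assumption with $\rho=1$. For $\rho=1$ and $\beta=0.6$, the error is $n^{-0.1}$ for $\hat F_n$, $n^{-0.2}$ after centering, and $n^{-0.4}$ for an optimal estimator. Unlike the earlier exponents, the optimal one does not tend to zero as $\beta\downarrow\frac12$.

Let us describe the two methods. For the upper bound (Theorem 2.1) we subtract from each observation an average of the observations made between $m$ and $2m$ steps earlier. The centered empirical DF of the filtered sequence fluctuates much less than $\hat F_n$, but the filter causes a bias of order $m^{1-2\beta}$. Because of the delay, the filter changes only coefficients with index above $m$. It follows that the bias has an expansion whose exponents depend on $\beta$ alone, whatever the innovation law. A linear combination over finitely many scales removes it up to $O(m^{1-2\beta-\rho})$. Neither the coefficients nor the innovations are estimated, and the sequence need not be invertible.

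For the lower bound (Theorem 2.3) we add a small multiple of $s^{2-3\beta}$ to the coefficients up to index $m$. This moves $F$ by an amount of order (1) in a direction close to $F''$, and the data cannot reliably detect the change. Theorem 2.5 carries both bounds over to statistical functionals.

Several ingredients are borrowed. Combining estimators to cancel bias is Richardson extrapolation, or the generalized jackknife [16]. Our estimator of $\beta$ compares variances across scales, as wavelet estimators do [1]. Splitting the empirical process into a martingale part and a smooth part follows [3,19], and the lower bound uses Le Cam's two-point method [18]. The closest lower bounds we know concern the memory parameter, for which second-order conditions lead to the different rate $n^{-\rho/(2\rho+1)}$; see [7,17]. For short-memory linear sequences with parametric coefficients, improvements on empirical estimators were obtained in [15].

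## 2. Optimal rates based on long-memory sequences

Let

$$
X_t:=\sum_{s=0}^\infty a_s\,\varepsilon_{t-s},\qquad t\in\mathbb Z,\tag{2}
$$

where the $\varepsilon_t$ are i.i.d. with DF $G$, mean zero and variance one. We call $(a,G)$ a *model*, and write $F$ for the DF and $f$ for the density of $X_0$. As in [3], let $\phi_\lambda(x):=(1+|x|)^\lambda$ and $\|\psi\|_\lambda:=\|\psi\phi_\lambda\|_\infty$. The càdlàg and the continuous functions of finite norm form the spaces $\mathbb D_\lambda$ and $\mathbb C_\lambda$.

Fix $\lambda\ge0$, $\rho>0$ and an interval $B=[\beta_0,\beta_1]\subset(\frac12,1)$. Set

$$
p:=\lceil\rho\rceil,\qquad R:=\Big\lceil 2+\frac{\rho}{\beta_0-1/2}\Big\rceil,\qquad q:=4\lambda+R+1,
$$

and fix a number $L$ not smaller than the $q$th absolute moment of the standard normal law. For $\beta\in B$, let $\mathcal M(\beta)$ be the class of all models such that

(a) $|a_0|\le L$, and for some $c\in[1/L,L]$ we have $|a_s-cs^{-\beta}|\le Ls^{-\beta-\rho}$ for all $s\ge1$,

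(b) $\mathbb E|\varepsilon_0|^q\le L$,

(c) $|\mathbb E e^{\mathrm it\varepsilon_0}|\le L(1+|t|)^{-1/L}$ for all $t\in\mathbb R$.

These conditions imply $f,f'\in\mathbb C_\lambda$; see Lemma A.1. Define

$$
m:=\lceil n^{1/(2\rho+1)}\rceil,\qquad \delta_n=\delta_n(\beta):=\Big(\frac1n\sum_{k=1}^m k^{2-4\beta}\Big)^{1/2}.
$$

For fixed $\beta$, the sequence $\delta_n$ has the order (1). We will often use that

$$
n\asymp m^{2\rho+1},\qquad n\delta_n^2\ge\max\{1,m^{3-4\beta}\},\qquad \delta_n\ge m^{1-2\beta-\rho}.\tag{3}
$$

We now construct the estimator, for large $n$. Put $N:=2Rp$ and $N':=N(N+1)$.

*Filtering.* Fix an infinitely differentiable probability density $K$ with support in $[1,2]$. For $i=0,\dots,N'+1$ and $M=2^im$, let

$$
X_t^{[i]}:=X_t-\frac{\sum_jK(j/M)X_{t-j}}{\sum_jK(j/M)}.
$$

These variables are observable for $n/2<t\le n$. Subtract their average over this range of $t$, and let $\hat F_n^{[i]}$ be the empirical DF of the resulting values. For $i\le N'$, let $\hat w_i$ be the average of $(X_t^{[i+1]}-X_t^{[i]})^2$ over the same range.

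*Estimating $\beta$.* For $b\in B$ put $\gamma_{jk}(b):=j(2b-1)+k(1-b)$ and

$$
P_b(z):=\prod_{j=1}^N\prod_{k=0}^N\frac{z-2^{-\gamma_{jk}(b)}}{1-2^{-\gamma_{jk}(b)}},\qquad Q_b(z):=\prod_{j=1}^N\prod_{k=1}^N\big(z-2^{-\gamma_{jk}(b)}\big).
$$

For a polynomial $Q(z)=\sum_iq_iz^i$, let $\beta[Q]$ be the point $b\in B$ for which $2^{1-2b}$ is closest to $\sum_iq_i\hat w_{i+1}/\sum_iq_i\hat w_i$. If the denominator vanishes, take $\beta_0$. Put $\eta:=\min\{\rho,(1-\beta_1)/2\}$. Starting from $\beta[1]$, apply the map $b\mapsto\beta[Q_b]$ exactly $\lceil\rho/\eta\rceil$ times, and call the result $\hat\beta$.

*Extrapolating.* With $P_{b,i}$ the coefficient of $z^i$ in $P_b$, set

$$
\tilde F_n:=\sum_{i=0}^{N'}P_{\hat\beta,i}\,\hat F_n^{[i]}.
$$

This function need not be monotone. To obtain a DF, enumerate the set $\mathbb F_0$ of empirical DFs of finite samples of rational numbers. Let $F_n^*$ be the first element whose $\|\cdot\|_\lambda$-distance to $\tilde F_n$ is within $1/n$ of the infimum over $\mathbb F_0$.

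**Theorem 2.1.** *There are constants $C$ and $n_0$, depending only on $\lambda,\rho,B,L$ and $K$, such that for all $n\ge n_0$ and $\beta\in B$*

$$
\sup_{(a,G)\in\mathcal M(\beta)}\mathbb E\|F_n^*-F\|_\lambda\le C\,\delta_n(\beta).
$$

The proof is given in Appendix A.

**Remark 2.2.** Condition (c), for some $L$, is weaker than the smoothness condition of [3, Theorem 2.1]. Indeed, if $G$ has a density $g$ with $g'\in L^2$, then for large $|t|$ and $A$

$$
2|\mathbb Ee^{\mathrm it\varepsilon_0}|\le\|g(\cdot+\pi/t)-g\|_{L^1}=O(A^{1/2}|t|^{-1}+A^{-2}),
$$

and one may take $A=|t|^{2/5}$. Condition (b) is stronger than the moment condition in [3], and we have not tried to minimize $q$. □

We turn to the lower bound. A model in $\mathcal M(\beta)$ is called *regular* if

(d) $\sup_{s\ge1}s^{\beta+\rho}|a_s-cs^{-\beta}|<L$,

(e) $a_0\ne0$, and the coefficients $a_u^-$ of the power series $1/\sum_sa_sz^s$ satisfy $\sum_{u\ge t}|a_u^-|=O(t^{\beta-1})$,

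(f) $G$ has a positive density $g$ such that $\int g(x)\log\frac{g(x)}{g(x+\mu)}\,dx\le C\mu^2$ for some $C$ and all $\mu\in\mathbb R$.

Since $\sum_sa_sz^s\to\infty$ as $z\uparrow1$, condition (e) implies $\sum_ua_u^-=0$.

**Theorem 2.3.** *Let $(a,G)\in\mathcal M(\beta)$ be regular and let $\zeta>0$. Then there are $\kappa>0$ and, for every large $n$, a model $(a^\circ,G)\in\mathcal M(\beta)$ with the same constant $c$, such that*

(i) *the laws of $(X_1,\dots,X_n)$ in the two models have total variation distance at most $\zeta$,*

(ii) *the marginal DF of $(a^\circ,G)$ is $F_n^\circ=F+h_nv_n$, where $\kappa\delta_n\le h_n\le\zeta\delta_n$ and $\|v_n-f'\|_\lambda\le\zeta$.*

*Moreover, for every $\beta\in B$,*

$$
\liminf_{n\to\infty}\ \delta_n^{-1}\inf_{\check F_n}\ \sup_{(a,G)\in\mathcal M(\beta)}\mathbb E\|\check F_n-F\|_\lambda>0,\tag{4}
$$

*where the infimum is over all estimators based on $X_1,\dots,X_n$.*

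The proof is given in Appendix B. The two models share $\beta$, $c$ and $G$, so knowing these does not improve the rate at a regular model.

**Remark 2.4.** Every class $\mathcal M(\beta)$ contains a regular model. Take normal innovations, $a_0=1$ and $a_s=s^{-\beta}/2$. This sequence is positive and log-convex, so Kaluza's theorem [11] gives $a_u^-\le0$ for $u\ge1$. Hence the sums $t_k:=\sum_{u\le k}a_u^-$ decrease to zero and equal $\sum_{u>k}|a_u^-|$. From $\sum_{j\le k}t_ja_{k-j}=1$ we get $t_k\le1/\sum_{s\le k}a_s$, which gives (e).

The coefficients of a causal, invertible fractional ARIMA sequence with memory parameter $1-\beta$ also satisfy (a), (d) and (e), for $\rho=1$ and large $L$; cf. [12]. □

Now let $T:\mathbb F\to\mathbb R$ be a functional whose domain contains $\mathbb F_0$ and the marginal DFs of all models in $\mathcal M(\beta)$. Quasi-Hadamard differentiability of $T$ at $F$ tangentially to $\mathbb C_\lambda\langle\mathbb D_\lambda\rangle$ (see [3,4]) can be stated as follows. There is a continuous map $D_FT:\mathbb C_\lambda\to\mathbb R$ such that, for every $v\in\mathbb C_\lambda$ and $\zeta'>0$, some $\zeta>0$ satisfies

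$$
|T(F+hw)-T(F)-hD_FT(v)|\le\zeta'h\tag{5}
$$

whenever $0<h\le\zeta$, $\|w-v\|_\lambda\le\zeta$ and $F+hw\in\mathbb F$.

**Theorem 2.5.** *Fix a model in $\mathcal M(\beta)$, and let $T$ be differentiable in this sense at its marginal DF $F$. Let $\mathcal M_n$ consist of the models in $\mathcal M(\beta)$ whose marginal DF $\bar F$ satisfies $\|\bar F-F\|_\lambda\le\delta_n$. Then*

$$
\lim_{A\to\infty}\limsup_{n\to\infty}\ \sup_{\mathcal M_n}\mathbb P\big[|T(F_n^*)-T(\bar F)|>A\delta_n\big]=0.\tag{6}
$$

*If the fixed model is regular and $D_FT(f')\ne0$, then for some $\kappa'>0$*

$$
\liminf_{n\to\infty}\ \inf_{\check T_n}\ \sup_{\mathcal M_n}\mathbb P\big[|\check T_n-T(\bar F)|\ge\kappa'\delta_n\big]\ge\tfrac13,\tag{7}
$$

*where the infimum is over all estimators.*

**Proof.** Apply (5) with $v=0$, $\zeta'=1$ and $h=\|H-F\|_\lambda/\zeta$. This gives $|T(H)-T(F)|\le\|H-F\|_\lambda/\zeta$ for all $H\in\mathbb F$ with $\|H-F\|_\lambda\le\zeta^2$. Taking $H=F_n^*$ and $H=\bar F$, we obtain (6) from Theorem 2.1.

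Next apply (5) with $v=f'$ and $\zeta'=|D_FT(f')|/2$. For small enough $\zeta\le\frac13$, the second model of Theorem 2.3 lies in $\mathcal M_n$ and satisfies $|T(F_n^\circ)-T(F)|\ge\zeta'\kappa\delta_n$. With $\kappa'=\zeta'\kappa/2$, the events $\{|\check T_n-T(F)|<\kappa'\delta_n\}$ and $\{|\check T_n-T(F_n^\circ)|<\kappa'\delta_n\}$ are disjoint. Their probabilities, each under its own model, therefore add up to at most $\frac43$. This proves (7). □

**Remark 2.6.** As in [3], the sequence (2) is centered. If one observes $\mu+X_t$ with unknown $\mu$, then $F_n^*$ is unchanged. So Theorem 2.5 remains valid for translation invariant functionals.

The situation differs if $D_FT(-f)\ne0$. At a regular model, a shift by a small multiple of $n^{1/2-\beta}$ cannot be reliably detected (see the end of Appendix B). The proof of (7) then shows that the rate of [3] cannot be improved when $\mu$ is unknown. For linear estimators of the mean this is classical [2]. □

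## 3. Examples

Throughout this section, $F$ is the marginal DF of a regular model. In particular $f>0$.

### 3.1. L-functionals

Let $J$ be a continuous, piecewise differentiable DF on $[0,1]$ with bounded derivative, and let $\mathcal L(F):=\int x\,dJ(F(x))$. For $\lambda>1$ this functional is quasi-Hadamard differentiable, with $D_F\mathcal L(v)=-\int J'(F(x))v(x)\,dx$; see [3, Section 3.1]. If $J$ is convex, integration by parts gives

$$
D_F\mathcal L(f')=\int_{(0,1)}f(F^{-1}(u))\,dJ'(u).
$$

This is positive unless $J$ is the identity. Hence (1) is the locally optimal rate for every coherent distortion risk measure of this type other than the mean.

**Example 3.1** (*Average Value at Risk*)**.** For $J(u)=(u-\alpha)_+/(1-\alpha)$ with $\alpha\in(0,1)$, we have $D_F\mathcal L(f')=f(F^{-1}(\alpha))/(1-\alpha)$. If $\rho=1$ and $\beta<\frac34$, the optimal error is therefore of order $n^{-2\beta/3}$. The plug-in estimator of [3, Example 3.1] has an error of order $n^{1/2-\beta}$. □

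### 3.2. V-functionals

The variance and Gini's mean difference are quasi-Hadamard differentiable for $\lambda>2$ and $\lambda>1$, respectively; see [3, Section 3.2]. Their derivatives at $F$ are

$$
v\mapsto-2\int xv(x)\,dx\qquad\text{and}\qquad v\mapsto2\int(1-2F(x))v(x)\,dx.
$$

At $v=f'$ these equal $2$ and $4\int f^2$. Both functionals are translation invariant, so (1) is their locally optimal rate whether or not the mean is known. In particular, for $\beta<\frac34$ the sample variance misses the optimal rate by a power of $n$.

### 3.3. Goodness-of-fit tests

Suppose $\beta$ is known, and consider testing within $\mathcal M(\beta)$ whether the marginal DF equals $F$. Reject if $\|F_n^*-F\|_\lambda>C\delta_n/\alpha$, with $C$ as in Theorem 2.1. By Markov's inequality, both error probabilities are at most $\alpha$ against alternatives at distance at least $2C\delta_n/\alpha$. By Theorem 2.3, every test has a sum of maximal error probabilities of at least $1-\zeta$ when the distance is a sufficiently small multiple of $\delta_n$. Thus (1) is also the minimax separation rate.

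## Appendix A. Proof of Theorem 2.1

In this appendix, $C$ and the constants in $O(\cdot)$ depend only on $\lambda,\rho,B,L$ and $K$, and $n$ is large in terms of these. For functions, $O(\cdot)$ refers to $\|\cdot\|_\lambda$. We write

$$
X_t^{[i]}=\sum_sa_s^{[i]}\varepsilon_{t-s},\qquad a_s^{[i]}=a_s-b_s^{[i]},
$$

and note that $b_s^{[i]}=0$ for $s\le2^im$. Let $F^{[i]}$ be the DF of $X_0^{[i]}$, and put $w_i:=\mathbb E\hat w_i$ and $z_{jk}:=2^{-\gamma_{jk}(\beta)}$.

We use without comment the inequality $\phi_\lambda(x+y)\le\phi_\lambda(x)\phi_\lambda(y)$ and the consequence $\|\sum_s\alpha_s\varepsilon_s\|_{L^q}\le C\|\alpha\|_{\ell^2}$ of Rosenthal's inequality [14]. We also need the Euler–Maclaurin bound

$$
\Big|\frac1M\sum_{u\in\mathbb Z}h(u/M)-\int h\Big|\le CM^{-p}\|h^{(p)}\|_{L^1},\qquad h\in W^{p,1}(\mathbb R).\tag{8}
$$

We first deduce the theorem from the lemmas below. The coefficients of $P_b$ are bounded and sum to one. Hence Lemma A.3 gives

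$$
\tilde F_n-F=\sum_iP_{\hat\beta,i}\big(\hat F_n^{[i]}-F^{[i]}\big)+m^{1-2\beta}\sum_{j,k}P_{\hat\beta}(z_{jk})\Psi_{jk}+O(m^{1-2\beta-\rho}).
$$

By Lemma A.5, the first sum has expected norm $O(\delta_n)$. Since $P_\beta(z_{jk})=0$, we have $|P_{\hat\beta}(z_{jk})|\le C|\hat\beta-\beta|$, and the latter has expectation $O(m^{-\rho})$ by Lemma A.6. So $\mathbb E\|\tilde F_n-F\|_\lambda\le C\delta_n$ by (3).

Finally, $F$ is continuous and has tails of order $o(|x|^{-\lambda})$. It therefore lies in the $\|\cdot\|_\lambda$-closure of $\mathbb F_0$, and $\|F_n^*-F\|_\lambda\le2\|\tilde F_n-F\|_\lambda+1/n$. This proves Theorem 2.1.

**Lemma A.1.** *There is an integer $s_1\le C$ such that $a_s\ge s^{-\beta}/(2L)$ for $s\ge s_1$, and such that the DF $H$ of $\sum_{s<s_1}a_s\varepsilon_{-s}$ has $R$ continuous derivatives with*

$$
\|H^{(r)}\|_{\lambda+1}\le C,\qquad 1\le r\le R.
$$

*The same holds for $\mathbb EH(\cdot-Y)$ whenever $\mathbb E\phi_{\lambda+1}(Y)\le C$.*

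**Proof.** By (a), $a_s\ge s^{-\beta}/(2L)$ for $s\ge s_0:=\lceil(2L^2)^{1/\rho}\rceil$. Put $l:=\lceil\lambda\rceil+1$ and $s_1:=s_0+l+\lceil L(R+2)\rceil$. The characteristic function of $H$ is a product of $s_1$ factors. In each term of a derivative of order at most $l$, at least $L(R+2)$ factors with index $s\ge s_0$ remain undifferentiated. By (b) and (c), these derivatives are $O((1+|t|)^{-R-2})$. Fourier inversion gives the bound for $H$, and the last assertion follows by taking expectations. □

The next lemma describes how the filter depends on the scale. Put $A(x):=\int K(y)(x-y)_+^{-\beta}\,dy$, where the integrand is zero for $y\ge x$.

**Lemma A.2.** *There are numbers $d_0,\dots,d_{p-1}=O(m^{-\eta})$, not depending on $i$, with the following property. If $\theta=2^i$, $M=\theta m$ and*

$$
A_\theta:=cA+\sum_{l<p}(-1)^ld_l\,\theta^{\beta-1-l}K^{(l)},
$$

*then*

$$
b_s^{[i]}=M^{-\beta}A_\theta(s/M)+O(m^{-\rho}s^{-\beta}),\qquad s\ge m.\tag{9}
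$$

*The function $A_\theta$ is smooth and vanishes on $(-\infty,1]$. On $[1,\infty)$, it and its first $p$ derivatives are $O(x^{-\beta})$.*

**Proof.** Consider smooth functions $\chi$ on $[0,\infty)$ that vanish outside $[0,C]$ and have derivatives up to order $2p$ bounded by $C$. Define

$$
\Lambda(\chi):=m^{\beta-1}\sum_{u\ge0}a_u\chi(u/m)-c\int_0^\infty x^{-\beta}\chi(x)\,dx.
$$

The Riemann sum of $x^{-\beta}\chi(x)$ over the points $u/m$, $u\ge1$, has error $O(m^{\beta-1})$. Together with (a) this gives

$$
|\Lambda(\chi)|\le Cm^{\beta-1}\Big(1+\sum_{1\le u\le Cm}u^{-\beta-\eta}\Big)\le Cm^{-\eta}.
$$

Fix a smooth cutoff $\sigma$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$, and set $d_l:=\Lambda(x^l\sigma(x))/l!$. By Taylor's formula,

$$
\chi(x)=\sum_{l<p}\chi^{(l)}(0)\frac{x^l\sigma(x)}{l!}+x^p\chi_1(x),
$$

where $\chi_1$ has bounded support and $p$ bounded derivatives. The function $x_+^{p-\beta}\chi_1(x)$ lies in $W^{p,1}(\mathbb R)$. So (8) and (a) give

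$$
|\Lambda(x^p\chi_1)|\le Cm^{-p}+Cm^{\beta-1-p}\sum_{1\le u\le Cm}u^{p-\beta-\rho}\le Cm^{-\rho}.
$$

Consequently,

$$
\Lambda(\chi)=\sum_{l<p}d_l\chi^{(l)}(0)+O(m^{-\rho}).\tag{10}
$$

By (8), $\sum_jK(j/M)=M(1+O(m^{-\rho}))$. For $s\le3M$, relation (9) now follows from (10) with $\chi(y)=\theta^{-1}K(s/M-y/\theta)$. For $s>3M$ we have $K^{(l)}(s/M)=0$, and $a_{s-j}=c(s-j)^{-\beta}+O(s^{-\beta-\rho})$ for $M\le j\le2M$. In this case (9) follows from (8) applied to $y\mapsto K(y)(s/M-y)^{-\beta}$.

The last assertions follow from $A^{(l)}(x)=\int K^{(l)}(y)(x-y)_+^{-\beta}\,dy$. □

**Lemma A.3.** *For $0\le i\le N'$,*

$$
F^{[i]}-F=m^{1-2\beta}\sum_{j=1}^N\sum_{k=0}^Nz_{jk}^i\Psi_{jk}+O(m^{1-2\beta-\rho}),\tag{11}
$$

$$
m^{2\beta-1}w_i=\alpha\,2^{(1-2\beta)i}+\sum_{j=1}^N\sum_{k=1}^N\alpha_{jk}z_{jk}^i+O(m^{-\rho}).\tag{12}
$$

*Here $\|\Psi_{jk}\|_\lambda\le C$, $1/C\le\alpha\le C$ and $|\alpha_{jk}|\le Cm^{-\eta}$. These quantities may depend on the model and on $m$, but not on $i$.*

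**Proof.** Let $2\le r\le R$. By (a), (9) and (8),

$$
\sum_s\big((a_s^{[i]})^r-a_s^r\big)=(\theta m)^{1-r\beta}\int_1^\infty\big((cx^{-\beta}-A_\theta(x))^r-(cx^{-\beta})^r\big)\,dx+O(m^{1-r\beta-\rho}).\tag{13}
$$

Expand the integrand. A term with $r'\le r$ factors of the form $K^{(l)}$, whose orders add up to $l'\le r(p-1)$, depends on $\theta$ only through a factor $\theta^{-\gamma}$, where

$$
\gamma=r\beta-1+r'(1-\beta)+l'=\gamma_{jk}(\beta),\qquad j=r-1+l',\quad k=r-2+r'+2l'.\tag{14}
$$

Thus, up to its error term, (13) is $m^{1-r\beta}$ times a linear combination of the $z_{jk}^i$ with $1\le j\le2rp$ and $0\le k\le2rp$. The coefficients are bounded and do not depend on $i$.

Write $X_0=W+\xi$ and $X_0^{[i]}=W+\xi_i$, where $W:=\sum_{s<m}a_s\varepsilon_{-s}$. Both $\xi$ and $\xi_i$ are independent of $W$ and have $L^q$-norm $O(m^{1/2-\beta})$. Lemma A.1 applies to the DF $H_m$ of $W$. So Taylor's formula yields

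$$
F^{[i]}-F=\sum_{r=2}^{R-1}\frac{(-1)^r}{r!}\big(\mathbb E\xi_i^r-\mathbb E\xi^r\big)H_m^{(r)}+O(m^{-R(\beta-1/2)}).
$$

By the choice of $R$, the remainder is $O(m^{1-2\beta-\rho})$.

The $r$th cumulants of $\xi_i$ and $\xi$ differ by the $r$th cumulant of $\varepsilon_0$ times (13). Expressing moments by cumulants, we see that $\mathbb E\xi_i^r-\mathbb E\xi^r$ is a sum of products of such differences and of cumulants of $\xi$. Each product contains at least one difference, and the orders of its factors add up to $r$. Since $z_{jk}z_{j'k'}=z_{j+j',k+k'}$ and $N=2Rp$, we obtain (11).

In the same way,

$$
w_i=\sum_s\big(b_s^{[i]}-b_s^{[i+1]}\big)^2=(\theta m)^{1-2\beta}\int\big(A_\theta(x)-2^{-\beta}A_{2\theta}(x/2)\big)^2dx+O(m^{1-2\beta-\rho}).
$$

The term without any $d_l$ gives $\alpha=c^2\int(A(x)-2^{-\beta}A(x/2))^2dx$. On $[1,2]$ we have $A(x/2)=0$ and $A(x)\ge\int_1^xK$, so $\alpha\ge1/C$. Every other term has a coefficient $O(m^{-\eta})$ and an exponent (14) with $r=2$ and $r'\ge1$, hence with $k\ge1$. This proves (12). □

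For the stochastic error we need a reduction inequality that is uniform in the coefficients.

**Lemma A.4.** *Let $\tilde X_t=\sum_s\tilde a_s\varepsilon_{t-s}$, where $\tilde a_s=a_s$ for $s<s_1$ and $\|\tilde a\|_{\ell^2}\le C$. Let $\tilde F$ and $\tilde f$ be its marginal DF and density, and put $\Gamma_k(\tilde a):=\sum_s|\tilde a_s\tilde a_{s+k}|$. Then, for $\nu\ge2$,*

$$
\mathbb E\Big\|\sum_{t=1}^\nu\big(\mathbb 1_{[\tilde X_t,\infty)}-\tilde F+\tilde X_t\tilde f\big)\Big\|_\lambda^2\le C\nu\Big(1+\sum_{k=1}^\nu\Gamma_k(\tilde a)^2\Big).
$$

**Proof.** Put $Y_t:=\sum_{s\ge s_1}\tilde a_s\varepsilon_{t-s}$ and $\Psi(y):=H(\cdot-y)-\tilde F+y\tilde f$. The $t$th summand equals

$$
\big(\mathbb 1_{[\tilde X_t,\infty)}-H(\cdot-Y_t)\big)+\Psi(Y_t)+(\tilde X_t-Y_t)\tilde f.
$$

The variables $\tilde X_t-Y_t$ are centered and $s_1$-dependent, so the third terms contribute $O(\nu)$. We treat the other two in turn.

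*Step I.* Let $S(x)$ be the sum of the first terms over one residue class of $t$ modulo $s_1$. This is a sum of martingale differences. Hence $\mathbb ES(k)^2\le\nu\,\mathbb P[|\tilde X_0|\ge|k|]$, and

$$
\mathbb E\sup_{k\in\mathbb Z}\phi_{2\lambda}(k)S(k)^2\le C\nu\,\mathbb E\phi_{2\lambda+1}(\tilde X_0)\le C\nu.\tag{15}
$$

Let $I=(x,y]$ be a dyadic interval of length $2^{-l}$, where $1\le l\le l^*:=\lceil\log_2\nu\rceil$. Put $S(I):=S(y)-S(x)$, $\phi_\lambda(I):=\sup_I\phi_\lambda$ and $p_t(I):=H(y-Y_t)-H(x-Y_t)$. Then $p_t(I)\le C2^{-l}$. Rosenthal's inequality for martingales [9, Theorem 2.12] gives

$$
\mathbb ES(I)^4\le C\,\mathbb E\Big(\sum_tp_t(I)\Big)^2+C\sum_t\mathbb Ep_t(I)\le C\nu^22^{-l}\,\mathbb P[\tilde X_0\in I].
$$

Summing over all $I$ of length $2^{-l}$ and using $q\ge4\lambda$, we get

$$
\Big\|\sup_{|I|=2^{-l}}\phi_\lambda(I)|S(I)|\Big\|_{L^4}\le C\nu^{1/2}2^{-l/4}.\tag{16}
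$$

On an interval $I$ of length $2^{-l^*}$, monotonicity shows that $S$ differs from its value at the left endpoint by at most $|S(I)|+\sum_tp_t(I)$. Moreover, $\phi_\lambda(I)\sum_tp_t(I)\le C\nu^{-1}\sum_t\phi_\lambda(Y_t)$ for all such $I$, and the right-hand side is bounded in $L^2$. Expanding $x$ in binary and adding (15) and the bounds (16), we obtain $\mathbb E\|S\|_\lambda^2\le C\nu$.

*Step II.* Let $\mathbb H$ be the Hilbert space with norm $\|\psi\|_{\mathbb H}^2=\int(\psi^2+\psi'^2)\phi_{2\lambda}$. The Sobolev inequality on unit intervals gives $\|\psi\|_\lambda\le C\|\psi\|_{\mathbb H}$. By Lemma A.1, $\Psi:\mathbb R\to\mathbb H$ is twice continuously differentiable, and

$$
\mathbb E\Psi(Y_0)=\mathbb E\Psi'(Y_0)=0,\qquad\|\Psi''(y)\|_{\mathbb H}\le C\phi_\lambda(y).
$$

It suffices to prove

$$
|\mathbb E\langle\Psi(Y_0),\Psi(Y_k)\rangle_{\mathbb H}|\le C\,\Gamma_k(\tilde a)^2,\qquad k\ge0.\tag{17}
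$$

Write $Y_0=\sum_j\alpha_j\varepsilon_j$ and $Y_k=\sum_j\alpha_j'\varepsilon_j$, so that $\sum_j|\alpha_j\alpha_j'|\le\Gamma_k(\tilde a)$. Let $Z=\sum_UZ_U$ and $Z'=\sum_UZ_U'$ be the Hoeffding decompositions of $Z:=\Psi(Y_0)$ and $Z':=\Psi(Y_k)$, indexed by the nonempty finite sets $U\subset\mathbb Z$. Let $\nabla_j$ be the identity minus integration over $\varepsilon_j$. Then $\nabla_j\nabla_lZ=\sum_{U\ni j,l}Z_U$. With norms taken in $L^2(\mathbb P;\mathbb H)$, orthogonality and the Cauchy–Schwarz inequality give

$$
|\mathbb E\langle Z,Z'\rangle_{\mathbb H}|\le\sum_j\|Z_{\{j\}}\|\,\|Z'_{\{j\}}\|+\sum_{j<l}\|\nabla_j\nabla_lZ\|\,\|\nabla_j\nabla_lZ'\|.\tag{18}
$$

Let $(\varepsilon_j')$ and $(\varepsilon_j'')$ be independent copies of the innovations. The variable $\nabla_j\nabla_lZ$ is a conditional expectation of the second difference of $\Psi(Y_0)$ formed by resampling $\varepsilon_j$ and $\varepsilon_l$. The $\mathbb H$-norm of this difference is at most

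$$
C|\alpha_j\alpha_l|\,|\varepsilon_j-\varepsilon_j'|\,|\varepsilon_l-\varepsilon_l'|
$$

times the maximum of $\phi_\lambda$ over four variables distributed as $Y_0$. Since $q\ge4+2\lambda$, Hölder's inequality gives $\|\nabla_j\nabla_lZ\|\le C|\alpha_j\alpha_l|$.

Next let $Y'$ and $Y''$ arise from $Y_0$ on replacing $\varepsilon_j$ by $\varepsilon_j'$ and $\varepsilon_j''$. Because $\mathbb E\Psi(Y_0)=\mathbb E\Psi'(Y_0)=0$,

$$
Z_{\{j\}}=\mathbb E\big[\Psi(Y_0)-\Psi(Y')-\alpha_j(\varepsilon_j-\varepsilon_j')\Psi'(Y'')\,\big|\,\varepsilon_j\big].
$$

The $\mathbb H$-norm of the integrand is at most $C\alpha_j^2(|\varepsilon_j|+|\varepsilon_j'|+|\varepsilon_j''|)^2$ times the maximum of $\phi_\lambda$ over $Y_0,Y',Y''$. Hence $\|Z_{\{j\}}\|\le C\alpha_j^2$. The same bounds hold for $Z'$ with $\alpha_j'$ in place of $\alpha_j$, and (18) yields (17). □

**Lemma A.5.** *For $0\le i\le N'$,*

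$$
\mathbb E\|\hat F_n^{[i]}-F^{[i]}\|_\lambda\le C\delta_n,\qquad\mathbb E|\hat w_i-w_i|\le Cm^{1-2\beta-\rho}.
$$

**Proof.** Put $v_s:=(1+s)^{-\beta}$ and $u_s:=v_s\min\{1,m/(1+s)\}$. By Lemma A.2, $|a_s^{[i]}|\le Cv_s$. For $s>3M$, condition (a) gives

$$
|a_s^{[i]}|\le\max_{M\le j\le2M}|a_s-a_{s-j}|\le C(ms^{-\beta-1}+s^{-\beta-\rho}).
$$

So both $\tilde a=a^{[i]}$ and $\tilde a=e:=a^{[i+1]}-a^{[i]}$ satisfy $|\tilde a_s|\le C(u_s+m^{-\rho}v_s)$. Since $\sum_sv_sv_{s+k}\le Ck^{1-2\beta}$ for $k\ge1$, it follows that

$$
\Gamma_k(\tilde a)\le Ck^{1-2\beta}\qquad\text{and}\qquad\Gamma_k(\tilde a)\le C\sum_su_sv_{s+k}+Cm^{-\rho}k^{1-2\beta}.
$$

We have $\|u\|_{\ell^1}\le Cm^{1-\beta}$. The second bound and (3) therefore give

$$
\sum_{m<k\le n}\Gamma_k(\tilde a)^2\le C\|u\|_{\ell^1}^2\sum_{k>m}v_k^2+Cnm^{2-4\beta-2\rho}\le Cm^{3-4\beta}.\tag{19}
$$

Using the first bound for $k\le m$, we conclude that $1+\sum_{k=1}^n\Gamma_k(a^{[i]})^2\le Cn\delta_n^2$.

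Let $\bar X$ be the average of the $X_t^{[i]}$ over $n/2<t\le n$, and let $E_n$ be their uncentered empirical DF. With $f^{[i]}$ the density of $F^{[i]}$, put $\mathcal R:=E_n-F^{[i]}+\bar Xf^{[i]}$. Lemma A.4 shows that $\mathbb E\|\mathcal R\|_\lambda^2\le C\delta_n^2$. Since $\hat F_n^{[i]}=E_n(\cdot+\bar X)$, Taylor's formula and Lemma A.1 give

$$
\|\hat F_n^{[i]}-F^{[i]}\|_\lambda\le\phi_\lambda(\bar X)\big(\|\mathcal R\|_\lambda+C\bar X^2\big).
$$

For $M\le j\le2M$, the sum $\sum_t(X_t-X_{t-j})$ telescopes to a difference of two sums of $j$ consecutive observations. Each has variance $O(m^{3-2\beta})$. Hence

$$
\|\bar X\|_{L^q}^2\le Cm^{3-2\beta}n^{-2}\le Cm^{1-2\beta-4\rho}\le C\delta_n,
$$

and the first assertion follows from the Cauchy–Schwarz inequality.

For the second, let $D_t:=\sum_se_s\varepsilon_{t-s}$. Then

$$
\operatorname{Cov}(D_0^2,D_k^2)=2\Big(\sum_se_se_{s+k}\Big)^2+(\mathbb E\varepsilon_0^4-3)\sum_se_s^2e_{s+k}^2=O(\Gamma_k(e)^2).
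$$

As $e_s=0$ for $s\le m$, we have $\Gamma_k(e)\le\|e\|_{\ell^2}^2\le Cm^{1-2\beta}$. Use this for $k\le m$ and (19) for $k>m$. We obtain $\operatorname{Var}\hat w_i\le Cm^{3-4\beta}/n\le Cm^{2-4\beta-2\rho}$. □

**Lemma A.6.** $\mathbb E|\hat\beta-\beta|\le Cm^{-\rho}$.

**Proof.** Put $\mathcal E:=m^{-\rho}+m^{2\beta-1}\max_i|\hat w_i-w_i|$. By Lemma A.5 it suffices to prove $|\hat\beta-\beta|\le C\mathcal E$. Since $B$ is bounded, we may assume that $\mathcal E$ is smaller than any given constant. Then (12) gives $|\beta[1]-\beta|\le C(m^{-\eta}+\mathcal E)$.

Let $b\in B$ satisfy $|b-\beta|\le(1-\beta_1)/2$, and put $z:=2^{1-2\beta}$. For $j,k\ge1$ we have $\gamma_{jk}(b)\ge b\ge2\beta-1+(1-\beta_1)/2$. Hence $Q_b(z)\ge1/C$. Also $|Q_b(z_{jk})|\le C|b-\beta|$ for $1\le j,k\le N$. With $q_i$ the coefficients of $Q_b$, relation (12) yields

$$
m^{2\beta-1}\sum_iq_i\hat w_{i+h}=\alpha Q_b(z)z^h+O(m^{-\eta}|b-\beta|+\mathcal E),\qquad h=0,1.
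$$

Taking the ratio, we find

$$
|\beta[Q_b]-\beta|\le C(m^{-\eta}|b-\beta|+\mathcal E).
$$

For large $m$ and small $\mathcal E$, all iterates thus stay within $(1-\beta_1)/2$ of $\beta$. After $\lceil\rho/\eta\rceil$ steps the error is at most $C(m^{-\rho}+\mathcal E)\le C\mathcal E$. □

## Appendix B. Proof of Theorem 2.3

Let $s_*\ge s_1$ be an integer and let $\tau\in(0,1]$. Both will be chosen below. Constants $C$ may now depend on the regular model, but not on $n$, $s_*$ or $\tau$. Put

$$
V:=n\delta_n^2=\sum_{s=1}^ms^{2-4\beta},\qquad\tau_n:=\frac{\tau}{n\delta_n},\qquad\Delta_s:=\tau_ns^{2-3\beta}\,\mathbb 1_{\{s_*\le s\le m\}},
$$

and $a^\circ:=a+\Delta$. By (3),

$$
0\le s^{\beta+\rho}\Delta_s\le\tau_nm^{2-2\beta+\rho}\le C\tau.\tag{20}
$$

In view of (d), the model $(a^\circ,G)$ belongs to $\mathcal M(\beta)$ if $\tau$ is small. The rest of the proof has three steps.

*Step I. The marginal DF.* Put $h_n:=\sum_s(a_s\Delta_s+\Delta_s^2/2)$. By Lemma A.1 and (20), $h_n\asymp\tau_n\sum_{s=s_*}^ms^{2-4\beta}$. Since $\tau_nV=\tau\delta_n$, there is $\kappa(s_*)>0$ such that, for $m\ge s_*$,

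$$
\kappa(s_*)\,\tau\delta_n\le h_n\le C\tau\delta_n.\tag{21}
$$

For $\vartheta\in[0,1]$ let $\alpha_s:=a_s+\vartheta\Delta_s$, $Y^\vartheta:=\sum_{s\ge s_1}\alpha_s\varepsilon_{-s}$ and $F_\vartheta:=\mathbb EH(\cdot-Y^\vartheta)$. Then $F_0=F$, $F_1=F_n^\circ$ and

$$
\partial_\vartheta F_\vartheta=-\sum_s\Delta_s\,\mathbb E\big[\varepsilon_{-s}H'(\cdot-Y^\vartheta)\big].
$$

Fix $s\ge s_*$ and expand around $Y:=Y^\vartheta-\alpha_s\varepsilon_{-s}$, which is independent of $\varepsilon_{-s}$. By Lemma A.1 we have, in the norm $\|\cdot\|_\lambda$,

$$
-\mathbb E\big[\varepsilon_{-s}H'(\cdot-Y^\vartheta)\big]=\alpha_s\mathbb EH''(\cdot-Y)+O(\alpha_s^2),\qquad\mathbb EH''(\cdot-Y)=f'+O(\|Y-Y^0\|_{L^2}).
$$

By (20), both $\alpha_s$ and $\|Y-Y^0\|_{L^2}$ are at most $Cs_*^{1/2-\beta}$. The products $\Delta_s\alpha_s$ are nonnegative, and $\int_0^1\sum_s\Delta_s\alpha_s\,d\vartheta=h_n$. Integration over $\vartheta$ therefore gives

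$$
\|F_n^\circ-F-h_nf'\|_\lambda\le Cs_*^{1/2-\beta}h_n.
$$

Fix $s_*$ so large that $Cs_*^{1/2-\beta}\le\zeta$. Together with (21), this proves (ii) for every small $\tau$.

*Step II. Reduction to a shift of the innovations.* Put $D_t:=\sum_s\Delta_s\varepsilon_{t-s}$, so that $X_t+D_t$ follows the model $(a^\circ,G)$. Define

$$
\mu_t:=\sum_{u=0}^{t-1}a_u^-D_{t-u}\quad(t\ge1),\qquad\mu_t:=0\quad(t\le0),\qquad\varepsilon_t^\circ:=\varepsilon_t+\mu_t.
$$

Then $\sum_sa_s\mu_{t-s}=D_t$ for $t\ge1$. Hence

$$
X_t+D_t=\sum_sa_s\varepsilon^\circ_{t-s},\qquad1\le t\le n.
$$

The two samples are thus the same function of $(\varepsilon_t^\circ)_{t\le n}$ and of $(\varepsilon_t)_{t\le n}$, respectively.

Since $\Delta_0=0$, the variable $\mu_t$ depends only on the innovations before time $t$. So the two innovation sequences generate the same filtration and agree for $t\le0$. Given the past, $\varepsilon_t^\circ$ has density $g(\cdot-\mu_t)$. By the chain rule, the data processing inequality and (f), the Kullback–Leibler divergence $\mathcal K_n$ of the perturbed sample from the original one satisfies

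$$
\mathcal K_n\le C\sum_{t=1}^n\mathbb E\mu_t^2.\tag{22}
$$

*Step III. The size of the shift.* By (e) and $\sum_ua_u^-=0$, for $|\omega|\le\pi$,

$$
\Big|\sum_{u<t}a_u^-e^{\mathrm iu\omega}\Big|\le\sum_u|a_u^-|\min\{2,u|\omega|\}+\sum_{u\ge t}|a_u^-|\le C\big(|\omega|^{1-\beta}+t^{\beta-1}\big).
$$

With $\hat\Delta(\omega):=\sum_s\Delta_se^{\mathrm is\omega}$, Parseval's identity gives

$$
\mathbb E\mu_t^2\le C\int_{-\pi}^\pi|\omega|^{2-2\beta}|\hat\Delta(\omega)|^2d\omega+Ct^{2\beta-2}\|\Delta\|_{\ell^2}^2.\tag{23}
$$

Put $U:=\min\{m,1/|\omega|\}$. If $\beta\ge\frac23$, then $s^{2-3\beta}$ is nonincreasing. Bounding the terms with $s\le U$ directly and the others by Abel summation, we get $|\hat\Delta(\omega)|\le C\tau_nU^{3-3\beta}$. The integral in (23) is then at most

$$
C\tau_n^2\Big(m^{3-4\beta}+\int_{1/m}^\pi\omega^{4\beta-4}d\omega\Big)\le C\tau_n^2V.
$$

If $\beta<\frac23$, then $s^{2-3\beta}$ is increasing, and Abel summation gives $|\hat\Delta(\omega)|\le C\tau_nm^{2-3\beta}U$. The integral is then at most $C\tau_n^2m^{4-6\beta}m^{2\beta-1}\le C\tau_n^2V$.

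In both cases $\|\Delta\|_{\ell^2}^2\le\tau_n^2m^{2-2\beta}V$. Since $m\le n$, relations (22) and (23) yield

$$
\mathcal K_n\le C\tau_n^2V\big(n+m^{2-2\beta}n^{2\beta-1}\big)\le Cn\tau_n^2V=C\tau^2.
$$

Pinsker's inequality proves (i) for small $\tau$.

To obtain (4), take the regular model of Remark 2.4 and $\zeta\le\min\{\frac13,\|f'\|_\lambda/2\}$. Then $\|F_n^\circ-F\|_\lambda\ge\kappa\delta_n\|f'\|_\lambda/2$. As in the proof of (7), under one of the two models any estimator errs by at least half this distance with probability at least $\frac13$. This completes the proof. □

Finally, Step II also applies to the constant shift $D_t=\tau n^{1/2-\beta}$. In that case $|\mu_t|\le C\tau n^{1/2-\beta}t^{\beta-1}$, so again $\mathcal K_n\le C\tau^2$. This is the fact used in Remark 2.6.
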